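\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\M{\mathcal{M}}
\def\ep{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Ass}{Assumption}

\begin{document}
\title[The price of non-Gaussian errors]{The price of non-Gaussian errors for model selection in an orthonormal system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi$ be a random vector of $\R^n$ with independent centered coordinates, and consider the models spanned by the subsets $m$ of an orthonormal system whose entries are bounded by $\mu$. We ask how large $K$ must be for $K(|m|+\Delta_m)$ to dominate the energy of $\xi$ on all these models, whatever the system and the weights $\Delta_m$ with $\sum_m e^{-\Delta_m}\le1$. In the first part of the paper, we answer this question for i.i.d.\ errors with a moment of order $q>2$. The answer is exact up to constants depending on the error law and a numerical factor in the failure probability. The lower bound comes from block Hadamard systems, and a new deviation inequality shows that no system is worse. For errors that are subexponential but not subgaussian, $K$ stays bounded if and only if $\mu=O(1/\log n)$. The second part deals with the regression model $Y=f+\xi$. For Laplace errors, the best factor in an oracle inequality valid for all such systems is of order $1+\min\{\mu^2\log^2n,\log n\}$, the lower bound holding for every estimator. For the trigonometric system, the restriction to $O(\sqrt n/\log n)$ frequencies in Baraud (2010) can be removed, at the cost of non-explicit constants.
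\end{abstract}
\maketitle

\section{Introduction}

\subsection{Which question do we address?}
We observe
\begin{equation}\label{reg}
Y_i=f_i+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $f\in\R^n$ is unknown and the $\xi_i$ are independent and centered. We are given linear spaces $S_m$, $m\in\M$, of dimensions $D_m$, and weights $\Delta_m\ge0$. We set $\Sigma=\sum_{m\in\M}e^{-\Delta_m}$. When the errors are Gaussian, least squares penalized by $K(D_m+\Delta_m)$ satisfies an oracle inequality with $K$ a multiple of the variance. Baraud (2010) obtained such an inequality under the Bernstein condition
\begin{equation}\label{bern}
\log\E e^{\lambda\xi_i}\le\frac{\lambda^2\sigma^2}{2(1-|\lambda|c)}\qquad\text{for }|\lambda|<1/c,
\end{equation}
with a factor $K$ that depends on the geometry of the models. For models spanned by subsets of the first $N$ vectors of the trigonometric system, his Proposition~3 gives a bounded factor when $N=O(\sqrt n/\log n)$. For the complete system, it gives a factor of order $\sqrt n\log n$.

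Our purpose is to find out how much of this inflation is necessary when the models are spanned by subsets of an orthonormal system $\phi_1,\dots,\phi_N$. We measure the geometry of the system by its \emph{coherence}, that is, by a bound $\mu$ on the entries of the $\phi_j$.

The first part of the paper is probabilistic. For each error law and each $\mu\ge\sqrt{2/n}$, we build a system on which a short run of large errors forces $K$ to be large. We then prove that, for errors with more than two moments, this is the only obstruction. For Laplace errors the critical coherence is $1/\log n$. This is smaller than the value $1/\sqrt{\log n}$ below which $\max_j|\<\phi_j,\xi\>|$ has at most its Gaussian order. It is much larger than the coherence $\sqrt{2/n}$ of the trigonometric system.

The second part is statistical. We derive oracle inequalities, and we show that for Laplace errors the inflation cannot be avoided by changing the estimator.

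Our lower bounds concern the least favourable system of given coherence. Unlike Baraud (2010), we do not treat arbitrary collections of subspaces, and we do not compute the constants in the upper bounds.

\subsection{Controlling $\chi^2$-type random variables}
Calibrating a penalty amounts to bounding $|\Pi_S\xi|_2$, where $\Pi_S$ is the orthogonal projector onto a space $S$ of dimension $D$. For standard Laplace errors, the concentration inequality of Talagrand (1991) gives, with probability at least $1-e^{-x}$,
\begin{equation}\label{twolevel}
|\Pi_S\xi|_2^2\le C\left(D+x+\Lambda_2^2(S)x^2\right),\qquad \Lambda_2(S)=\sup_{t\in S\setminus\{0\}}\frac{|t|_\infty}{|t|_2}.
\end{equation}
Related bounds for other unbounded errors can be found in Adamczak (2008) and in G\"otze, Sambale \& Sinulis (2021). The last term in~\eqref{twolevel} is the effect of a single error of size $x$, so it cannot be dropped. For trigonometric models it is of order $Dx^2/n$, and it dominates when $D$ and $x$ are comparable and larger than $\sqrt n$. Baraud (2010) obtained a bound linear in $D+x$ on the event where $|\Pi_S\xi|_\infty$ is small. Making this event likely for all models together is what leads to his restriction on $N$.

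We use another event. It says that the errors carry little mass on the set where a combination of the $\phi_j$ is large. To show that it is likely, we cover these sets by few sets of moderate size. The tool is Maurey's empirical method, see Carl (1985). It was applied to bounded orthonormal systems by Rudelson \& Vershynin (2008), Bourgain (2014) and Haviv \& Regev (2017) in their work on restricted isometries. Their bounds contain logarithmic factors, which we cannot afford. We avoid them by shrinking the covering sets repeatedly, an idea borrowed from the container method of Balogh, Morris \& Samotij (2015) and Saxton \& Thomason (2015), and by a Vitali-type selection for the large entries of the system. The splitting of a vector into its small and large coordinates is classical, see Talagrand (2005).

\subsection{From deviation bounds to penalties}
The Gaussian theory with arbitrary weights is due to Birg\'e \& Massart (2001), and the subgaussian case to Baraud, Comte \& Viennet (2001). Under moment assumptions, Baraud (2000) handled collections with polynomially many models per dimension. Sauv\'e (2009) treated histograms under exponential moments, and Averkamp \& Houdr\'e (2003) studied coordinatewise wavelet thresholding with non-Gaussian errors.

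More recently, Zhang, Liu \& Yang (2026) considered arbitrary designs and tails of order $\exp(-y^\beta)$, with a penalty involving $\Delta_m^{2/\beta}$. In the canonical basis, where $\mu=1$, the minimax rates of Comminges, Collier, Ndaoud \& Tsybakov (2021) show that such tails do have a cost. We are not aware of an earlier result that locates the transition in $\mu$, or that allows a penalty of Gaussian order, with arbitrary weights and errors that are not subgaussian, throughout the range $\mu=O(1/\log n)$.

\subsection{Plan of the paper and notation}
Section~\ref{s:dev} contains the deviation inequality and the examples that show its sharpness. Section~\ref{s:app} gives statistical applications, and Section~\ref{s:gen} the general oracle inequality behind them. The proofs are gathered in Section~\ref{s:proofs}.

Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. We write $|x|_1$, $|x|_2$, $|x|_\infty$ for the usual norms of a vector, $|I|$ for the cardinality of a set, and $\|X\|_q=(\E|X|^q)^{1/q}$. For $m\subset[N]$, $S_m$ is the span of $\{\phi_j,\ j\in m\}$ and $\Pi_m$ is the orthogonal projector onto it. The letter $C$ denotes numerical constants that may change from line to line. A subscript indicates dependence on a parameter.

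\section{A sharp deviation bound for $\chi^2$-type random variables}\label{s:dev}

We fix $z\ge0$ and set
\[
L=\log n+z.
\]

\begin{Ass}\label{A1}
The vectors $\phi_1,\dots,\phi_N$ are orthonormal in $\R^n$ and $\max_j|\phi_j|_\infty\le\mu\le1$.
\end{Ass}

This forces $N\le n$ and $\mu\ge n^{-1/2}$.

\begin{Ass}\label{A2}
The $\xi_i$ are independent and centered. For some $q>2$ and $\gamma>0$, and for all $i$, we have $\|\xi_i\|_q\le\gamma$ and
\begin{equation}\label{tail}
\P\left[|\xi_i|>\gamma\left(\sqrt p+\frac{p}{\mu L}\right)\right]\le e^{-p},\qquad\forall p\in[1,L].
\end{equation}
\end{Ass}

\begin{thm}\label{main}
Under Assumptions~\ref{A1} and~\ref{A2}, there is an event $\Omega$ with $\P(\Omega^c)\le5e^{-z}$ such that, for all $m\subset[N]$ and $x\ge0$,
\[
\P\left[|\Pi_m\xi|_2^2>\kappa_q\gamma^2(|m|+x),\ \Omega\right]\le e^{-x}.
\]
The constant $\kappa_q$ depends on $q$ only.
\end{thm}

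The event $\Omega$ is the same for all $m$, so the bound can be summed over any collection of models. We shall check in Section~\ref{p:bern} that~\eqref{bern} implies Assumption~\ref{A2} with $q=4$, $z=2\log n$ and $\gamma^2=CK_0$, where
\begin{equation}\label{K0}
K_0=\sigma(\sigma+c)+c^2\min\left\{\mu^2\log^2n,\ \log n\right\}.
\end{equation}

\subsection{An example that attains the bound}\label{s:ex}
In this subsection the $\xi_i$ are i.i.d. We set
\[
Q(p)=\inf\{y\ge0:\ \P(|\xi_1|>y)\le e^{-p}\},\qquad
G(\mu,L)=\sup_{1\le p\le L}\frac{Q(p)}{\sqrt p+p/(\mu L)}.
\]
Thus $G(\mu,L)$ is the smallest $\gamma$ for which~\eqref{tail} holds.

Given an integer $s\ge1$, let $D\ge1$ be the smallest power of two such that $sD\ge\mu^{-2}$, and suppose that $sD\le n$. Take $\lfloor n/(sD)\rfloor$ disjoint \emph{blocks} of $sD$ consecutive integers in $[n]$, and cut each block into $D$ \emph{cells} of length $s$. To each block we attach $D$ orthonormal vectors. They vanish outside the block and equal $\pm(sD)^{-1/2}$ on each of its cells, the signs being read from the rows of a $D\times D$ Hadamard matrix.

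We call the result the \emph{block system with cell length $s$}. It satisfies Assumption~\ref{A1} and has at least $n/(2s)$ cells. We denote by $\M_0$ the partition of its index set according to the blocks, so that $|\M_0|\le n$. The indicator of a cell belongs to $S_m$ for some $m\in\M_0$. It is sparse both in the canonical basis and in the system, like the extremal vectors in the uncertainty principle of Donoho \& Stark (1989).

\begin{thm}\label{lower}
Let the $\xi_i$ be i.i.d., $\sqrt{2/n}\le\mu\le1$ and $L\le n$. For a suitable cell length, the block system satisfies
\[
\P\left[\max_{m\in\M_0}|\Pi_m\xi|_2^2\ge\frac{G^2(\mu,L)}{64}(D+L)\right]\ge\frac{e^{-z}}5.
\]
\end{thm}

To compare the two theorems, let $K^*(n,\mu,z)$ be the infimum of those $K$ for which
\[
\P\left[\exists m\in\M:\ |\Pi_m\xi|_2^2>K(|m|+\Delta_m+z)\right]\le e^{-z}
\]
for every system satisfying Assumption~\ref{A1}, every collection $\M$ of subsets of $[N]$ and all weights with $\Sigma\le1$.

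\begin{cor}\label{two}
Let the $\xi_i$ be i.i.d., centered and non-degenerate, with $\|\xi_1\|_q<\infty$ for some $q>2$. There is an $n_0$, depending on their law only, such that for $n\ge n_0$, $\sqrt{2/n}\le\mu\le1$ and $2\le z\le n/2$,
\[
\frac1{128}\max\left\{\|\xi_1\|_2^2,\ G^2(\mu,L-2)\right\}\le K^*(n,\mu,z)\le3\kappa_q\max\left\{\|\xi_1\|_q^2,\ G^2(\mu,L+2)\right\}.
\]
\end{cor}

Let us fix $z$ and the law of the errors. Suppose that this law is subexponential but not subgaussian, so that $Q(p)/p$ is bounded and $Q(p)/\sqrt p$ is not. When $\mu L\ge1$ we have
\[
\frac12\sup_{1\le p\le\min\{\mu^2L^2,L\}}\frac{Q(p)}{\sqrt p}\le G(\mu,L)\le\mu L\sup_{p\ge1}\frac{Q(p)}p,
\]
and the second inequality holds for all $\mu$. Hence \emph{$K^*(n,\mu_n,z)$ stays bounded if and only if $\mu_n\log n$ does}. The threshold is the same for all such laws.

The size of the inflation does depend on the law. For $\mu\le1/\sqrt{\log n}$, inserting the quantiles into $G$ gives the following orders.

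\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
$\P(|\xi_1|>y)$ for large $y$ & order of $K^*$\\ \hline
$\exp(-y^\beta)$, $1\le\beta\le2$ & $1+(\mu\log n)^{4/\beta-2}$\\
$\exp(-y^\beta)$, $0<\beta\le1$ & $1+\mu^2(\log n)^{2/\beta}$\\
$y^{-a}$, $a>2$ & $1+\mu^2n^{2/a}$
\end{tabular}
\end{center}

\subsection{Connections with Gaussian comparison inequalities}
A norm on $\R^N$ is \emph{unconditional} if it is invariant under changes of sign of the coordinates. Let $g$ be a standard Gaussian vector of $\R^N$.

\begin{cor}\label{norms}
Let Assumption~\ref{A1} hold and let the $\xi_i$ be independent and satisfy~\eqref{bern}. For every unconditional norm,
\[
\E\left\|\left(\<\phi_j,\xi\>\right)_{j\le N}\right\|\le C\sqrt{K_0}\ \E\|g\|.
\]
\end{cor}

For standard Laplace errors the factor is of order $1+\min\{\mu\log n,\sqrt{\log n}\}$, and this dependence on $\mu$ is optimal. Indeed, take the system of Theorem~\ref{lower} with $z=0$, and $\|y\|=\max_{m\in\M_0}(\sum_{j\in m}y_j^2)^{1/2}$. Then $\E\|g\|\le\sqrt D+\sqrt{2L}\le\sqrt{3(D+L)}$. The ratio of the two expectations is therefore at least $G(\mu,L)/70\ge\min\{\mu L,\sqrt L\}/140$.

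Unconditionality is needed. For a basis and the norm $\|y\|=|\sum_jy_j\phi_j|_\infty$, the ratio is of order $\sqrt{\log n}$ whatever $\mu$.

\subsection{A counter-example for $q=2$}
Theorem~\ref{main} is false for $q=2$, even for the trigonometric basis and bounded errors. To see this, take any sequence of orthonormal bases of $\R^n$ with $\mu_n\log n\to0$. Fix a small $\delta>0$, and let $\xi_i$ equal $\pm\delta^{-1/2}$ with probability $\delta/2$ each and $0$ otherwise. Then $\|\xi_i\|_2=1$, and for fixed $z$ and large $n$ condition~\eqref{tail} holds with $\gamma=1$.

Set $\beta=2\delta\log(e/\delta)<1$ and define $u$ by $\P(|g_1|\ge u)=\beta$. The possible values $y$ of $\xi$ with at most $2\delta n$ nonzero coordinates number at most $\delta^{-2\delta n}(1+2\delta)^n\le e^{\beta n}$. To each of them we associate the model $m(y)=\{j:\ |\<\phi_j,y\>|\ge u\}$ with weight $\beta n$. Then $\Sigma\le1$.

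By Lindeberg's theorem, any two distinct coefficients of $\xi$ are asymptotically independent standard Gaussian variables, uniformly over the pair. Chebyshev's inequality then gives $|m(\xi)|/n\to\beta$ in probability, as in Freedman \& Lane (1980). With probability tending to one, $m=m(\xi)$ therefore belongs to the collection, $|m|\ge\Delta_m/2$, and
\[
|\Pi_m\xi|_2^2\ge u^2|m|\ge\frac{u^2}3(|m|+\Delta_m).
\]
Since $u\to\infty$ as $\delta\to0$, this contradicts the conclusion of Theorem~\ref{main}, taken with $z=3$ and $x=\Delta_m+3$ and summed over $m$.

\section{Consequences for model selection in regression}\label{s:app}

We return to~\eqref{reg}. Given a collection $\M$ of subsets of $[N]$ and a function ${\rm pen}:\M\to[0,\infty)$, we let $\hat m$ minimize
\[
|Y-\Pi_mY|_2^2+{\rm pen}(m)
\]
over $\M$, and we set $\hat f=\Pi_{\hat m}Y$. The benchmark is
\[
\mathcal O(f)=\inf_{m\in\M}\left\{3|f-\Pi_mf|_2^2+4\,{\rm pen}(m)\right\}.
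\]

\subsection{Selecting among the subsets of a system with given coherence}

\begin{prop}\label{pbern}
Let Assumption~\ref{A1} and~\eqref{bern} hold. There is a numerical constant $C$ such that, if ${\rm pen}(m)\ge CK_0(|m|+\Delta_m)$ for all $m\in\M$, then
\[
\E|f-\hat f|_2^2\le\mathcal O(f)+CK_0(1+\Sigma).
\]
\end{prop}

The second term of $K_0$ is needed by every estimator.

\begin{prop}\label{minimax}
Let $n\ge5000$ and $1/\log n\le\mu\le1$, and let the $\xi_i$ be i.i.d.\ with density $(2c)^{-1}e^{-|y|/c}$. For a suitable block system, with the weights $\Delta_m=\log n$ on $\M_0$, the following holds. For every estimator $\tilde f$ there are $m\in\M_0$ and $f\in S_m$ such that
\[
\E|f-\tilde f|_2^2\ge\frac{c^2}{96}\min\left\{\mu^2\log^2n,\ \log n\right\}(|m|+\Delta_m).
\]
\end{prop}

These errors satisfy~\eqref{bern} as soon as $\sigma^2\ge2c^2$. Gaussian errors already require a factor $\sigma^2$, since the minimax risk on $S_m$ is then $\sigma^2|m|$. For $\sigma^2\ge2c^2$, the factor $K_0$ in Proposition~\ref{pbern} is thus optimal up to a numerical constant, over the class~\eqref{bern} and over all estimators.

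\subsection{Trigonometric polynomials of any degree}
Let $2\overline D+1\le n$. Consider the orthonormal system made of the constant vector $n^{-1/2}(1,\dots,1)$ and of the vectors
\[
\sqrt{2/n}\,\big(\cos(2\pi ji/n)\big)_{i\le n},\qquad\sqrt{2/n}\,\big(\sin(2\pi ji/n)\big)_{i\le n},\qquad j=1,\dots,\overline D.
\]

\begin{prop}\label{trig}
For this system, and for any collection and weights, the following hold.
\begin{enumerate}
\item Under~\eqref{bern}, Proposition~\ref{pbern} holds with $K_0$ replaced by $\sigma(\sigma+c)+c^2n^{-1}\log^2n$.
\item Suppose only that $\max_i\|\xi_i\|_q\le\tau$ for some $q>2$, and that ${\rm pen}(m)\ge C_q\tau^2(|m|+\Delta_m)$ for all $m$. Then for each $x\ge0$,
\[
\P\left[|f-\hat f|_2^2>\mathcal O(f)+C_q\tau^2x\right]\le5n^{1-q/2}+\Sigma e^{-x}.
\]
\end{enumerate}
\end{prop}

No condition such as $2\overline D+1\le\sqrt n/(a\log n)$ is required. In the second statement the collection may be exponentially large, although the errors have few moments.

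\section{A general oracle inequality}\label{s:gen}

Propositions~\ref{pbern} and~\ref{trig} are instances of the next result.

\begin{thm}\label{oracle}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let ${\rm pen}(m)\ge4\kappa_q\gamma^2(|m|+\Delta_m)$ for all $m\in\M$. Then for all $x\ge0$,
\[
\P\left[|f-\hat f|_2^2>\mathcal O(f)+16\kappa_q\gamma^2x\right]\le5e^{-z}+\Sigma e^{-x}.
\]
Moreover,
\[
\E|f-\hat f|_2^2\le\mathcal O(f)+16\gamma^2\left(\kappa_q\Sigma+n(5e^{-z})^{1-2/q}\right).
\]
\end{thm}

Theorem~\ref{lower} shows what happens with a smaller penalty, for any law of i.i.d.\ errors. In its setting, take $\M=\M_0\cup\{\varnothing\}$, with $\Delta_\varnothing=0$ and $\Delta_m=\log n$ otherwise, so that $\Sigma\le2$. Suppose that
\[
{\rm pen}(m)\le G^2(\mu,L)(|m|+\Delta_m)/128\quad\text{for all }m\in\M.
\]
For $f=0$ we have $\mathcal O(f)=0$, and $\hat m$ maximizes $|\Pi_m\xi|_2^2-{\rm pen}(m)$. Hence $|f-\hat f|_2^2\ge G^2(\mu,L)\log n/128$ with probability at least $e^{-z}/5$.

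\section{Proofs}\label{s:proofs}

Let $A$ be the $n\times N$ matrix with columns $\phi_1,\dots,\phi_N$. Its entries are bounded by $\mu$, its rows and columns have Euclidean norm at most $1$, and $|Av|_2=|v|_2$. For $v\in\R^N$, $a\in[0,\infty)^n$ and $F\subset[n]$ we write
\[
B(v)=\{i\in[n]:\ |(Av)_i|\ge1\},\qquad a(F)=\sum_{i\in F}a_i.
\]

\subsection{Two covering lemmas}
Both lemmas are deterministic. The families they provide depend neither on $v$ nor on $a$.

\begin{lem}\label{round}
Let $I\subset[n]$, $\rho\ge1$ and $r>0$. There is a family $\mathcal C(I,\rho,r)$ of subsets of $I$, each of cardinality at most $C\rho r$, with
\[
\log|\mathcal C(I,\rho,r)|\le C\,\frac r\rho\,\log\left(e+\frac{\rho^3|I|}r\right)
\]
and with the following property. Let $|v|_1\le r$ and $|v|_2^2\le\rho r$, and let $E\subset I\cap B(v)$ satisfy
\begin{equation}\label{light}
\sum_{j:\,|A_{ij}|>1/\rho}|A_{ij}v_j|\le\frac12,\qquad\forall i\in E.
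\end{equation}
Then for every $a\in[0,\infty)^n$, some $F\in\mathcal C(I,\rho,r)$ satisfies $a(F\cap E)\ge a(E)/240$.
\end{lem}

Note that~\eqref{light} is automatic when $\rho\le1/\mu$.

\begin{proof}
Set $w_j=\sum_{i\in I}A_{ij}^2$, so that $w_j\le1$ and $\sum_jw_j\le|I|$. The columns with $w_j=0$ do not affect the coordinates in $I$, and we discard them. Let $s_j=\max\{\rho,w_j^{-1/2}\}$, and let $\mathcal U$ be the set of those $u\in\prod_js_j\Z$ for which
\[
|u|_1\le480r\qquad\text{and}\qquad\sum_{i\in I}(Au)_i^2\le960\rho r.
\]
Our family consists of the sets $F(u)=\{i\in I:\ |(Au)_i|\ge1/4\}$ with $u\in\mathcal U$. Each has at most $16\times960\rho r$ elements.

Let us count them. For $\beta\ge2$ and $y\ge1$ we have $e^{-\beta y}\le e^{-\beta}y^{-2}$. Since $(\rho/s_j)^2\le\rho^2w_j$, it follows that
\begin{align*}
|\mathcal U|&\le e^{480\beta r/\rho}\prod_j\sum_{k\in\Z}e^{-\beta|k|s_j/\rho}\le e^{480\beta r/\rho}\prod_j\left(1+3e^{-\beta s_j/\rho}\right)\\
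&\le\exp\left(480\beta r/\rho+3e^{-\beta}\rho^2|I|\right).
\end{align*}
The choice $\beta=2\log(e+\rho^3|I|/r)$ gives the announced bound.

Now fix $v$ and $E$. Round each $v_j$, independently, to one of the two neighbouring points $U_j$ of $s_j\Z$, in such a way that $\E U_j=v_j$. Then
\[
\E|U_j|=|v_j|,\quad|U_j-v_j|\le s_j,\quad{\rm var}(U_j)\le s_j|v_j|,\quad\P(U_j\ne0)\le|v_j|/\rho.
\]
As $w_js_j\le\rho$, we get
\[
\E\sum_{i\in I}(AU)_i^2\le|v|_2^2+\sum_jw_js_j|v_j|\le2\rho r.
\]
By Markov's inequality, $\P(U\notin\mathcal U)\le1/240$.

Let $i\in E$ and $J=\{j:\ |A_{ij}|>1/\rho\}$. By~\eqref{light}, $\sum_{j\in J}|v_j|/\rho\le1/2$. Hence $U$ vanishes on $J$ with probability at least $1/2$. This event is independent of $Z=\sum_{j\notin J}A_{ij}U_j$.

Again by~\eqref{light}, $|\E Z|\ge1/2$. For $j\notin J$ we have $|A_{ij}|\le\min\{1/\rho,\sqrt{w_j}\}=1/s_j$, so $Z-\E Z$ is a sum of independent centered variables bounded by $1$. Its variance $V$ satisfies $V\le(1/4+V)^2\le(\E Z^2)^2$, and therefore
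\[
\E Z^4\le8\left((\E Z)^4+3V^2+V\right)\le32(\E Z^2)^2.
\]
The Paley--Zygmund inequality gives
\[
\P(|Z|\ge1/4)\ge\P(Z^2\ge\E Z^2/4)\ge9/512>1/60.
\]
Altogether, $\P(U\in\mathcal U,\ i\in F(U))\ge1/120-1/240=1/240$. We conclude by multiplying by $a_i$ and summing over $i\in E$.
\end{proof}

The logarithm in Lemma~\ref{round} involves $|I|$ and not $n$. It can therefore be reduced by iteration.

\begin{lem}\label{iter}
Let $I\subset[n]$, $\ep\in[\mu,1]$ and $r>0$. There is a family $\mathcal D(I,\ep,r)$ of subsets of $I$, each of cardinality at most $Cr/\ep$, with
\[
\log|\mathcal D(I,\ep,r)|\le Cr\left[\ep\log\frac e\ep+\mu\log^2\left(\frac e\mu+\frac{|I|}r\right)\right]
\]
and with the following property. If $|v|_1\le r$, $|v|_2^2\le r/\ep$ and $a\in[0,\infty)^n$, then some $F\in\mathcal D(I,\ep,r)$ satisfies $a(F)\ge a(I\cap B(v))/2$.
\end{lem}

\begin{proof}
Set $\rho_l=2^l/\ep$ and $k_l=240(l+2)$, and let $l_0\ge0$ be the largest $l$ such that $\rho_l\le1/\mu$. Consider all chains
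\[
I=I_{l_0+1}\supset I_{l_0}\supset\dots\supset I_0
\]
in which $I_l$ is a union of $k_l$ members, not necessarily distinct, of $\mathcal C(I_{l+1},\rho_l,r)$. Our family consists of all the resulting sets $I_0$. We have $|I_l|\le Ck_l\rho_lr$ for $l\le l_0$, and in particular $|I_0|\le Cr/\ep$.

Since $1/(2\mu)<\rho_{l_0}\le1/\mu$ and $k_{l_0}\le C\log(e/\mu)$, the logarithm of the number of choices for $I_{l_0}$ is at most $C\mu r\log^2(e/\mu+|I|/r)$. For $l<l_0$ and given $I_{l+1}$, the logarithm of the number of choices for $I_l$ is at most
\[
Ck_l\frac r{\rho_l}\log\left(e+Ck_{l+1}\rho_l^4\right)\le C(l+2)^22^{-l}\,r\ep\log\frac e\ep.
\]
Summing over $l$ gives the bound on the size of the family.

Given $v$ and $a$, we build a chain as follows. At step $l$ we apply Lemma~\ref{round} $k_l$ times, each time to the part of $I_{l+1}\cap B(v)$ that is not yet covered. This is allowed since $\rho_l\le1/\mu$ and $|v|_2^2\le\rho_lr$. The fraction of the $a$-mass lost at this step is at most $(1-1/240)^{k_l}\le e^{-l-2}$. These fractions add up to less than $1/2$.
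\end{proof}

\subsection{Control of the large coordinates}
In this subsection we fix $\alpha\in(0,1)$ and set, for $\ep\in(0,1]$,
\[
\Gamma=\ep^\alpha+\mu L.
\]

\begin{lem}\label{peak}
Let $\ep\in[\mu,1]$ and $r>0$. Let $a_1,\dots,a_n$ be independent and nonnegative, with $\E e^{2a_i}\le1+\ep^2$. With probability at least $1-2e^{-3L}$, either $\max_ia_i>L$ or
\[
\sum_{i\in B(v)}a_i|(Av)_i|\le C_\alpha\Gamma r\qquad\text{for all $v$ with }|v|_1\le r,\ |v|_2^2\le r/\ep.
\]
\end{lem}

\begin{proof}
\emph{Step 1: level sets.} Set $H=eL/\mu$ and note that $\log H\le CL$. Let $\mathcal L$ be the set of powers of two $\lambda$ with $1\le\lambda\le\min\{\mu r,L/\ep^2\}$. Then $|\mathcal L|\le C\log H$, and also $|\mathcal L|\le nL\le e^{2L}$. For $\lambda\in\mathcal L$ we define
\[
r_\lambda=r/\lambda,\qquad a_i^\lambda=a_i\ind\{a_i>\ep^2\lambda\},\qquad\ep_\lambda=\max\{\mu,\ \ep e^{-\ep^2\lambda/2}\}.
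\]
We have $r_\lambda\ge1$, $\mu\le\ep_\lambda\le\ep$, and
\[
\E(e^{a_i^\lambda}-1)\le e^{-\ep^2\lambda}\E(e^{2a_i}-1)\le\ep_\lambda^2.
\]
Hence, for every fixed $F\subset[n]$ and $x\ge0$,
\begin{equation}\label{chernoff}
\P\left[a^\lambda(F)>\ep_\lambda^2|F|+x\right]\le e^{-x}.
\end{equation}

Suppose that $\max_ia_i\le L$. Let $v$ be as in the statement and $t=Av$. The indices with $a_i\le\ep^2|t_i|$ contribute at most $\ep^2|t|_2^2\le\ep r$ to the sum. Every other $i\in B(v)$ satisfies $1\le|t_i|\le\min\{\mu r,L/\ep^2\}$, so that $\lambda\le|t_i|<2\lambda$ and $a_i=a_i^\lambda$ for some $\lambda\in\mathcal L$. Therefore
\begin{equation}\label{levels}
\sum_{i\in B(v)}a_i|t_i|\le\ep r+2\sum_{\lambda\in\mathcal L}\lambda\,a^\lambda\big(B(v/\lambda)\big).
\end{equation}

\emph{Step 2: the event.} Say that row $i$ and column $j$ are neighbours, and write $i\sim j$, if $|A_{ij}|>1/H$. Each row and each column has at most $H^2$ neighbours. For $P\subset[n]$, let $\mathcal N(P)$ be the set of rows that share a neighbour with some row of $P$. Then $|\mathcal N(P)|\le H^4|P|$.

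For $\lambda\in\mathcal L$ and an integer $k$ with $0\le k\le\min\{4\mu r_\lambda,n\}$, let $\mathcal F_{\lambda,k}$ be the union of the families $\mathcal D(I,\ep_\lambda,r_\lambda)$ over all sets
\begin{equation}\label{start}
I=\mathcal N(P)\cup F_0,\qquad|P|=k,\quad F_0\in\mathcal C([n],H,r_\lambda).
\end{equation}
These sets satisfy $|I|\le CH^4r_\lambda$. There are at most $e^{kL}$ choices for $P$, and
\[
\log|\mathcal C([n],H,r_\lambda)|\le C\frac{r_\lambda}H\log(e+H^3n)\le C\mu r_\lambda.
\]
By Lemma~\ref{iter}, each $F\in\mathcal F_{\lambda,k}$ satisfies $\ep_\lambda^2|F|\le C\ep_\lambda r_\lambda$, and
\[
\log|\mathcal F_{\lambda,k}|\le kL+Cr_\lambda\theta_\lambda,\qquad\text{where }\ \theta_\lambda=\ep_\lambda\log(e/\ep_\lambda)+\mu\log^2H.
\]
We apply~\eqref{chernoff} with $x=\log|\mathcal F_{\lambda,k}|+k+5L$ and sum over $F$, $k$ and $\lambda$. With probability at least $1-2e^{-3L}$, we obtain
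\begin{equation}\label{good}
a^\lambda(F)\le C\left[(k+1)L+r_\lambda\theta_\lambda\right]\qquad\text{for all $\lambda$, $k$ and }F\in\mathcal F_{\lambda,k}.
\end{equation}

\emph{Step 3: one selection for all levels.} Fix $v$ and set $b_i=\sum_{j\sim i}|A_{ij}v_j|$. Go through the rows with $b_i>0$ in decreasing order of $b_i$, and keep a row if it shares no neighbour with a row kept earlier. The kept rows have disjoint sets of neighbours, so their $b_i$ add up to at most $\mu|v|_1\le\mu r$. Let $P_\lambda$ be the set of kept rows with $b_i>\lambda/2$. The powers of two below $2b_i$ add up to at most $4b_i$, whence
\begin{equation}\label{vitali}
\sum_{\lambda\in\mathcal L}\lambda|P_\lambda|\le4\mu r.
\end{equation}
In particular $|P_\lambda|\le4\mu r_\lambda$.

By construction, every row with $b_i>\lambda/2$ lies in $\mathcal N(P_\lambda)$. The set $E=B(v/\lambda)\setminus\mathcal N(P_\lambda)$ thus satisfies~\eqref{light} for the vector $v/\lambda$ and $\rho=H$. Besides, $|v/\lambda|_1\le r_\lambda$ and $|v/\lambda|_2^2\le r_\lambda/\ep_\lambda\le Hr_\lambda$. Lemma~\ref{round} provides a set $I$ of the form~\eqref{start}, with $P=P_\lambda$, such that
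\[
a^\lambda(I\cap B(v/\lambda))\ge a^\lambda(B(v/\lambda))/240.
\]
Lemma~\ref{iter} then provides $F\in\mathcal F_{\lambda,|P_\lambda|}$ with $a^\lambda(B(v/\lambda))\le480\,a^\lambda(F)$. Combining~\eqref{levels}, \eqref{good}, \eqref{vitali} and $\sum_{\lambda\in\mathcal L}\lambda\le2\mu r$, we get
\[
\sum_{i\in B(v)}a_i|t_i|\le\ep r+C\mu Lr+Cr\sum_{\lambda\in\mathcal L}\theta_\lambda.
\]

It remains to bound the last sum. We have
\[
\ep_\lambda\log(e/\ep_\lambda)\le\mu\log H+\ep e^{-\ep^2\lambda/2}\left(\log(e/\ep)+\ep^2\lambda/2\right).
\]
Summing over the powers of two in $\mathcal L$ gives
\[
\sum_{\lambda\in\mathcal L}\theta_\lambda\le C\ep\log^2(e/\ep)+C\mu\log^3H\le C_\alpha\left(\ep^\alpha+\mu^\alpha+\mu L\right),
\]
which is at most $C_\alpha\Gamma$ because $\mu\le\ep$.
\end{proof}

\begin{prop}\label{base}
Let $\ep\in(0,1]$, and let $\zeta_1,\dots,\zeta_n$ be independent and centered with $\E e^{2|\zeta_i|}\le1+\ep^2$. There is an event $\Omega$ with $\P(\Omega^c)\le4e^{-L}$ such that, for all nonempty $m\subset[N]$ and $x\ge0$,
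\[
\P\left[|\Pi_m\zeta|_2>C_\alpha\Gamma\sqrt{|m|+x},\ \Omega\right]\le e^{-x}.
\]
\end{prop}

\begin{proof}
For $|y|\le1$, expanding the exponential gives $\E e^{y\zeta_i}\le1+y^2\ep^2$. Consequently,
\begin{equation}\label{flat}
\P\left[\<t,\zeta\>>\ep^2|t|_2^2+x\right]\le e^{-x}\qquad\text{whenever }|t|_\infty\le1.
\end{equation}

If $\ep<\mu$, we apply~\eqref{flat} to $t=\pm\phi_j/\mu$ with $x=2L$. With probability at least $1-2e^{-L}$, all the $|\<\phi_j,\zeta\>|$ are then at most $3\mu L$. On this event $|\Pi_m\zeta|_2\le3\Gamma\sqrt{|m|}$ for all $m$.

Suppose now that $\ep\ge\mu$. Let $\Omega$ be the event on which $|\zeta|_\infty\le L$ and the bound of Lemma~\ref{peak} holds for $a_i=|\zeta_i|$ and each of the values $r=R/\Gamma$, $R=1,\dots,n^2$. Then
\[
\P(\Omega^c)\le2ne^{-2L}+2n^2e^{-3L}\le4e^{-L}.
\]
Given $m$ and $x$, set $R=\lceil|m|+x\rceil\le2(|m|+x)$. If $R>n^2$, then on $\Omega$ we have $|\zeta|_2\le L\sqrt n\le\mu Ln\le\Gamma\sqrt R$, and we are done.

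If $R\le n^2$, let $T$ be a $1/2$-net of the unit vectors of $\R^N$ supported on $m$, with $|T|\le5^{|m|}\le e^{2R}$. Then $|\Pi_m\zeta|_2\le2\max_{u\in T}\<Au,\zeta\>$. For $u\in T$ and $r=R/\Gamma$, the vector $v=u\sqrt R/\Gamma$ satisfies $|v|_1\le r$ and $|v|_2^2=r/\Gamma\le r/\ep$. Let $t$ be obtained from $Av$ by setting the coordinates in $B(v)$ to zero. On $\Omega$,
\[
\<Av,\zeta\>\le\<t,\zeta\>+C_\alpha R.
\]
We have $|t|_\infty\le1$ and $\ep^2|t|_2^2\le R$. By~\eqref{flat}, $\<t,\zeta\>\le4R$ for all $u\in T$, outside an event of probability at most $e^{2R-3R}\le e^{-x}$. Multiplying by $\Gamma/\sqrt R$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
We may assume that $\gamma=1$ and that $m$ is nonempty. We fix $\alpha\in(0,1)$, depending on $q$ only, such that $q\alpha^2>2$.

Say that a random vector $X$ has \emph{cost} at most $M$ on an event $\Omega$ if
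\[
\big\||\Pi_mX|_2\ind_\Omega\big\|_p\le M\sqrt{|m|+p}\qquad\text{for all nonempty $m$ and all }p\ge1.
\]
By Minkowski's inequality, costs add up on the intersection of the events. By Markov's inequality with $p=\max\{x,1\}$, it suffices to show that $\xi$ has cost at most $C_q$ on an event of probability at least $1-5ne^{-L}$.

We shall use two facts about a vector $X$ with independent coordinates.
\begin{enumerate}
\item[(a)] If $\E e^{4|X_i|/M}\le1+\ep^2$ for all $i$, with $0<\ep\le1$, then $X-\E X$ has cost at most $C_qM(\ep^\alpha+\mu L)$ on an event of probability at least $1-4e^{-L}$. Indeed, Jensen's inequality gives $\E e^{2|X_i-\E X_i|/M}\le\E e^{4|X_i|/M}$, and we integrate the bound of Proposition~\ref{base}.
\item[(b)] If $\P(|X_i|>y)\le e^{1-y^2/4}$ for all $i$ and $y\ge0$, then $X-\E X$ has cost at most $C$ on the whole probability space. This is the usual subgaussian bound, obtained by a union bound over the net $T$ above.
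\end{enumerate}

Set $b=1/(\mu L)\le\sqrt n$ and $\eta_i=\xi_i\ind\{|\xi_i|\le\sqrt L+bL\}$. By~\eqref{tail}, $\P(\eta\ne\xi)\le ne^{-L}$. By the Cauchy--Schwarz inequality, $|\E\eta_i|=|\E(\xi_i-\eta_i)|\le e^{-L/2}$, so $|\E\eta|_2\le1$. It remains to bound the cost of $\eta-\E\eta$. The $\eta_i$ satisfy~\eqref{tail} for all $p\ge1$, which implies
\begin{equation}\label{eta}
\P(|\eta_i|>y)\le\exp\left(1-\min\left\{\frac{y^2}4,\frac y{2b}\right\}\right),\qquad\forall y\ge0.
\end{equation}

\emph{The case $b\le1$.} We split $\eta_i$ according to whether $|\eta_i|\le2/b$ or not. By~\eqref{eta}, fact (b) applies to the first part. The tail of the second part is at most $e^{1-y/(2b)}$, so fact (a) applies to it with $M=Cb$ and $\ep=1$. Its cost after centering is at most $C_qb(1+\mu L)\le2C_q$.

\emph{The case $b>1$.} Let $k_0=\lceil\log_2b\rceil\le n$. We write $\eta=\sum_{k=0}^{k_0}\eta^{(k)}$, where $\eta^{(k)}$ retains the coordinates whose modulus lies in $[0,1]$ for $k=0$, in $(2^{k-1},2^k]$ for $0<k<k_0$, and in $(2^{k_0-1},\infty)$ for $k=k_0$. Fact (b) applies to $\eta^{(0)}$.

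Let $1\le k\le k_0$ and $W=|\eta_i^{(k)}|/(C2^k)$. For $C$ large enough, $\E e^W\le2$. This is clear for $k<k_0$, and it follows from~\eqref{eta} and $2^{k_0}\ge b>1$ for $k=k_0$. The moment assumption gives $\P(W\ne0)\le2^{-q(k-1)}$. By convexity and H\"older's inequality,
\[
\E\left(e^{(1-\alpha)W/2}-1\right)\le\tfrac12\E\left(e^{(1-\alpha)W}-1\right)\le\tfrac12(\E e^W)^{1-\alpha}\,\P(W\ne0)^\alpha\le2^{-q\alpha(k-1)}.
\]
Fact (a) therefore applies to $\eta^{(k)}$ with $M=C_q2^k$ and $\ep=2^{-q\alpha(k-1)/2}$. The total cost of these $k_0$ centered vectors is at most
\[
C_q\sum_{k=1}^{k_0}2^k\left(2^{-q\alpha^2(k-1)/2}+\mu L\right).
\]
This is bounded in terms of $q$ only, because $q\alpha^2>2$ and $2^{k_0+1}\mu L\le4$.

In both cases the excluded events have total probability at most $5ne^{-L}=5e^{-z}$.

\subsection{Proofs of Theorem~\ref{lower} and Corollary~\ref{two}}
Write $G=G(\mu,L)$ and choose $p\in[1,L]$ such that
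\[
Q^2(p)\ge\frac{G^2}2\left(\sqrt p+\frac p{\mu L}\right)^2.
\]
We take the cell length $s=\max\{1,\lfloor L/(2p)\rfloor\}$, so that $s\ge L/(4p)$. Since $D\le\max\{1,2/(s\mu^2)\}$, we have $sD\le n$ and the block system exists. Moreover,
\begin{equation}\label{ratio}
\frac{D+L}s\le\frac{2L}s+\frac2{\mu^2s^2}\le32\left(\sqrt p+\frac p{\mu L}\right)^2.
\end{equation}

By the definition of $Q$, $\P(|\xi_1|\ge Q(p))\ge e^{-p}$. Replacing $\xi$ by $-\xi$ if necessary, we may assume that $\P(\xi_1\ge Q(p))\ge e^{-p}/2$. Call a cell \emph{high} if $\xi_i\ge Q(p)$ at each of its points. The cells are high independently, each with probability at least
\[
(e^{-p}/2)^s\ge se^{-L}/2.
\]
For $s=1$ this inequality holds because $p\le L$. For $s\ge2$ it holds because $s2^s\le2e^s$ and $s(p+1)\le L$. There are at least $n/(2s)$ cells, so one of them is high with probability at least $1-\exp(-e^{-z}/4)\ge e^{-z}/5$.

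If a high cell lies in the block of $m$, projecting $\xi$ onto the indicator of this cell gives $|\Pi_m\xi|_2^2\ge sQ^2(p)$. By~\eqref{ratio}, this is at least $G^2(D+L)/64$. Theorem~\ref{lower} is proved.

For the upper bound in Corollary~\ref{two}, we apply Theorem~\ref{main} with $z+2$ in place of $z$ and with $x=\Delta_m+z+2$, and we sum over $m$. The failure probability is at most $6e^{-z-2}\le e^{-z}$, and $|m|+2\le3|m|$ when $m$ is nonempty.

For the lower bound, we apply Theorem~\ref{lower} with $z-2$ in place of $z$ and take $\Delta_m=\log n$ on $\M_0$. The event has probability at least $e^{2-z}/5>e^{-z}$, and $|m|+\Delta_m+z=D+L\le2(D+L-2)$. Hence $K^*\ge G^2(\mu,L-2)/128$.

Finally, take the block system with $s=1$ and the single model $m=[N]$ with weight $0$. Then $N\ge n/2\ge z$, and $|\Pi_m\xi|_2^2$ is a sum of $N$ of the $\xi_i^2$. By the law of large numbers, it exceeds $N\|\xi_1\|_2^2/2$ with probability at least $1/2$ when $n\ge n_0$. Hence $K^*\ge\|\xi_1\|_2^2/4$.

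\subsection{Proof of Theorem~\ref{oracle}}
The argument is the standard one. Write $\chi_m=|\Pi_m\xi|_2$ and
\[
W=\max_{m\in\M}\left(\chi_m^2-\kappa_q\gamma^2(|m|+\Delta_m)\right)_+,
\]
so that $4\chi_m^2\le{\rm pen}(m)+4W$ for all $m\in\M$. Fix $m$ and let $f_m=\Pi_mf$. The definition of $\hat m$ and the inequality $|Y-\Pi_mY|_2\le|Y-f_m|_2$ give
\[
|f-\hat f|_2^2\le|f-f_m|_2^2+2\<\xi,\hat f-f_m\>+{\rm pen}(m)-{\rm pen}(\hat m).
\]
Since $\hat f-f_m\in S_{m\cup\hat m}$ and $\chi^2_{m\cup\hat m}\le\chi_m^2+\chi_{\hat m}^2$,
\[
2\<\xi,\hat f-f_m\>\le\tfrac12|f-\hat f|_2^2+\tfrac12|f-f_m|_2^2+4\chi_m^2+4\chi_{\hat m}^2.
\]
These inequalities yield $|f-\hat f|_2^2\le\mathcal O(f)+16W$.

By Theorem~\ref{main}, $\P(W>\kappa_q\gamma^2x,\ \Omega)\le\Sigma e^{-x}$. This proves the first claim, and it gives $\E W\ind_\Omega\le\kappa_q\gamma^2\Sigma$. The second claim follows because, by H\"older's inequality,
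\[
\E W\ind_{\Omega^c}\le\E|\xi|_2^2\ind_{\Omega^c}\le n\gamma^2\P(\Omega^c)^{1-2/q}.
\]

\subsection{Proofs of Propositions~\ref{pbern} and~\ref{trig}}\label{p:bern}
Assume~\eqref{bern} and take $z=2\log n$. For $p\ge1$, Bernstein's inequality gives
\[
\P(|\xi_i|>2\sigma\sqrt p+2cp)\le2e^{-2p}\le e^{-p}.
\]
Thus~\eqref{tail} holds whenever $\gamma\ge2\sigma+2c\min\{\mu L,\sqrt L\}$. For $\lambda=1/(2\sigma+2c)$ we have
\[
\lambda^4\E\xi_i^4/24\le\E\cosh(\lambda\xi_i)-1\le e^{\lambda^2\sigma^2}-1\le2\lambda^2\sigma^2,
\]
so that $\|\xi_i\|_4^2\le C\sigma(\sigma+c)$. Assumption~\ref{A2} therefore holds with $q=4$ and $\gamma^2=CK_0$. As $n(5e^{-z})^{1/2}=\sqrt5$, Proposition~\ref{pbern} follows from Theorem~\ref{oracle}.

The trigonometric system satisfies Assumption~\ref{A1} with $\mu=\sqrt{2/n}$, which gives the first part of Proposition~\ref{trig}. For the second part, take $L=(q/2)\log n$. By Markov's inequality, $\P(|\xi_i|>\tau e^{p/q})\le e^{-p}$. The function $p\mapsto e^{p/q}/p$ is convex, so for $p\in[1,L]$,
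\[
\mu L\,e^{p/q}/p\le\max\{\mu Le^{1/q},\ \mu\sqrt n\}\le C_q.
\]
Assumption~\ref{A2} thus holds with $\gamma=C_q\tau$, and we apply Theorem~\ref{oracle}.

\subsection{Proof of Proposition~\ref{minimax}}
Let $L=\log n$ and take the block system with cell length $s=\lceil1/(\mu^2L)\rceil$. Then $s\le2L$ and $D\le2L$. Since $\sqrt n\ge8L$, the system exists and its number of cells satisfies $M\ge n/(4L)\ge2\sqrt n$.

For each cell $J$, let $f_J=h\ind_J$ with $h=cL/(2s)$, and let $\P_J$ be the law of $Y$ when $f=f_J$. The density of $\P_J$ with respect to the law of $\xi$ is at most $e^{hs/c}=\sqrt n$. Let $\hat J$ be a cell for which $f_{\hat J}$ is closest to $\tilde f$. The events $\{\hat J=J\}$ are disjoint, so
\[
\sum_J\P_J(\hat J=J)\le\sqrt n\le M/2.
\]
Hence $\P_J(\hat J\ne J)\ge1/2$ for some $J$.

Distinct $f_J$ are at squared distance $2h^2s$, so $\hat J\ne J$ implies $|f_J-\tilde f|_2^2\ge h^2s/2$. The risk at $f_J$ is therefore at least
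\[
\frac{h^2s}4=\frac{c^2L^2}{16s}\ge\frac{c^2L}{32}\min\{\mu^2L^2,L\},
\]
where we used $s\le2\max\{1,1/(\mu^2L)\}$. We conclude by noting that $f_J\in S_m$ for some $m\in\M_0$, and that $|m|+\Delta_m\le3L$.

\subsection{Proof of Corollary~\ref{norms}}
We use the following theorem of Talagrand (1987); see also Song \& Talagrand (2026). If a random vector $X$ of $\R^N$ satisfies $\E e^{\<\theta,X\>}\le e^{|\theta|_2^2/2}$ for all $\theta\in\R^N$, then $\E\|X\|\le C\,\E\|g\|$ for every norm.

Take $z$, $q$ and $\gamma$ as at the beginning of Section~\ref{p:bern}, and set
\[
Z_j=\<\phi_j,\xi\>\ind_\Omega/(2\gamma\sqrt{\kappa_4}).
\]
Theorem~\ref{main} gives $\E\exp(\sum_{j\in m}Z_j^2)\le\frac43e^{|m|/4}\le e^{|m|}$ for all nonempty $m$. The convex function
\[
w\mapsto\log\E\exp\Big(\sum_jw_jZ_j^2\Big)-\sum_jw_j
\]
is thus nonpositive at the vertices of $[0,1]^N$, and hence on the whole cube.

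For all real $\theta$ and $y$, $\cosh(\theta y)\le\exp(\min\{\theta^2,1\}y^2+\theta^2)$. If $\epsilon_1,\dots,\epsilon_N$ are independent uniform signs, independent of $\xi$, it follows that
\[
\E\exp\Big(\sum_j\theta_j\epsilon_jZ_j\Big)=\E\prod_j\cosh(\theta_jZ_j)\le e^{2|\theta|_2^2},\qquad\forall\theta\in\R^N.
\]
By unconditionality and Talagrand's theorem, $\E\|Z\|=\E\|(\epsilon_jZ_j)_j\|\le C\,\E\|g\|$.

On $\Omega^c$, unconditionality and Jensen's inequality give
\[
\|(\<\phi_j,\xi\>)_j\|\le|\xi|_2\,\|(1,\dots,1)\|\le\sqrt{\pi/2}\,|\xi|_2\,\E\|g\|.
\]
Since $\E|\xi|_2\ind_{\Omega^c}\le\gamma\sqrt{n\P(\Omega^c)}\le\gamma\sqrt{5/n}$, the result follows.

\begin{thebibliography}{99}

\bibitem{Ad} Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.}, 13:1000--1034.

\bibitem{AH} Averkamp, R. and Houdr\'e, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: idealism. \emph{Ann. Statist.}, 31:110--151.

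\bibitem{BMS} Balogh, J., Morris, R. and Samotij, W. (2015). Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28:669--709.

\bibitem{B00} Baraud, Y. (2000). Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields}, 117:467--493.

\bibitem{B10} Baraud, Y. (2010). A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. \emph{Bernoulli}, 16:1064--1085. Numbering as in arXiv:0909.1863.

\bibitem{BCV} Baraud, Y., Comte, F. and Viennet, G. (2001). Model selection for (auto-)regression with dependent data. \emph{ESAIM Probab. Statist.}, 5:33--49.

\bibitem{BM} Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268.

\bibitem{Bo} Bourgain, J. (2014). An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116. Springer.

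\bibitem{Ca} Carl, B. (1985). Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Ann. Inst. Fourier}, 35:79--118.

\bibitem{CCNT} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A.~B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.}, 49:1347--1377.

\bibitem{DS} Donoho, D.~L. and Stark, P.~B. (1989). Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49:906--931.

\bibitem{FL} Freedman, D. and Lane, D. (1980). The empirical distribution of Fourier coefficients. \emph{Ann. Statist.}, 8:1244--1251.

\bibitem{GSS} G\"otze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. \emph{Electron. J. Probab.}, 26.

\bibitem{HR} Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169. Springer.

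\bibitem{RV} Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045.

\bibitem{Sa} Sauv\'e, M. (2009). Histogram selection in non Gaussian regression. \emph{ESAIM Probab. Statist.}, 13:70--86.

\bibitem{ST} Saxton, D. and Thomason, A. (2015). Hypergraph containers. \emph{Invent. Math.}, 201:925--992.

\bibitem{SoT} Song, A. and Talagrand, M. (2026). A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876.

\bibitem{T87} Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.}, 159:99--149.

\bibitem{T91} Talagrand, M. (1991). A new isoperimetric inequality and the concentration of measure phenomenon. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1469. Springer.

\bibitem{T05} Talagrand, M. (2005). \emph{The Generic Chaining}. Springer, Berlin.

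\bibitem{ZLY} Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

\end{thebibliography}

\end{document}
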